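\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\X}{\mathbf X}
\newcommand{\y}{\mathbf y}
\newcommand{\Sk}{\mathbf S}
\newcommand{\W}{\mathbf W}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\Cm}{\mathbf C}
\newcommand{\Gm}{\mathbf G}
\newcommand{\K}{\mathbf K}
\newcommand{\Q}{\mathbf Q}
\newcommand{\Um}{\mathbf U}
\newcommand{\Z}{\mathbf Z}
\newcommand{\I}{\mathbf I}
\newcommand{\m}{\mathbf m}
\newcommand{\e}{\mathbf e}
\newcommand{\cv}{\mathbf c}
\newcommand{\bv}{\mathbf b}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\Om}{\boldsymbol\Omega}
\newcommand{\Th}{\boldsymbol\Theta}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\tSSR}{\widetilde{SSR}}

\begin{document}
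\title{Inference for sketching algorithms from a single regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sketch compresses a large data set into a few random linear combinations of its rows, and a regression can then be fitted by complete or by partial sketching. Browne and Andrews gave distributions and pivotal quantities for both estimators. Their derivation rests on the Wishart and matrix-$t$ distributions, a result on inverse Wishart matrices from portfolio theory, and a central limit theorem for sketches. We give a short, self-contained proof that imports none of these. Up to scale, a partial sketch is a complete sketch of a data set with one covariate fewer. Every exact distribution therefore follows from projecting a normal vector onto a subspace and its complement. One estimate for a product of cosines then covers both the Hadamard and Clarkson--Woodruff sketches. We treat repeated sketching and repeated sampling, and correct several of the original formulas.
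\end{abstract}

\section{Introduction}

When a data set has too many rows for a model to be fitted directly, one can fit it to a small number of random linear combinations of the rows. \citet{mahoney11} and \citet{woodruff14} survey worst-case guarantees for such sketching algorithms. \citet{ahfock21} and \citet{browne23} study the sampling distributions that are needed for tests and confidence sets.

Let $\X$ be an $n\times p$ matrix of rank $p<n$ and let $\y$ be the response. The full data fit is described by
\[
\bb_F=(\X\T\X)^{-1}\X\T\y,\quad \e=\y-\X\bb_F,\quad SSR_F=\|\e\|^2,\quad SSM_F=\y\T\X\bb_F .
\]
For a $k\times n$ matrix $\Sk$ with $k>p$, put $\X_s=\Sk\X$, $\y_s=\Sk\y$ and $\W=\X_s\T\X_s$. The complete and partial sketch estimators, with their sums of squares, are
\begin{align*}
\bb_s&=\W^{-1}\X_s\T\y_s, & SSR_s&=\|\y_s-\X_s\bb_s\|^2,\\
\bb_p&=\gamma\W^{-1}\X\T\y, & SSM_p&=\y\T\X\bb_p,
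\end{align*}
where $\gamma=(k-p-1)/k$. We take $k>p+1$ whenever $\bb_p$ appears. The Gaussian sketch has independent $N(0,1/k)$ entries. Under \emph{repeated sketching} only $\Sk$ is random. Under \emph{repeated sampling} we also draw $\y\sim N(\X\bb_0,\sigma^2\I_n)$, independently of $\Sk$.

The main result of \citet{browne23} is spread over their Sections 2--4. It consists of distributions and pivotal quantities for complete sketching, the same for partial sketching, and the extension of both to the Hadamard and Clarkson--Woodruff sketches. We state these parts as Theorems~\ref{thm:complete}--\ref{thm:ext}. Appendix~\ref{app:compare} matches them with the original equations, explains the corrections, and lists the side results that we do not treat.

The existing proofs use different tools for each part. For the distribution of $\bb_s$, \citet{browne23} partition a Wishart matrix and quote a theorem on the matrix-$t$ distribution. The shortest earlier route we know is that of \citet[Section 3.1]{ahfock21}, who observe that the sketched data follow a normal linear model and then integrate over an inverse Wishart matrix. They note in their Section 3.2 that they have no comparable device for partial sketching. For that case \citet{browne23} adapt a result of \citet{bodnar08}. For the extension they quote the central limit theorem proved in the supplement of \citet{ahfock21}. Recent moment calculations also go through Wishart matrices \citep{epperly26,das26}, while \citet{wang24} study the different regime in which $k$ grows.

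We keep the linear model of \citet{ahfock21}. It already gives the complete sketch pivots in a few lines, and we do not shorten that step. Our point is that the rest of the Gaussian theory is this same step, applied to a data set with $p-1$ covariates. It yields the distribution of $\bb_s$ in Section~\ref{sec:complete} and all of the partial sketch results in Section~\ref{sec:partial}, with no integration. The idea of writing a constrained quadratic minimization as a regression is due, in portfolio theory, to \citet{kempf06}; see also \citet{frahm10}.

In Section~\ref{sec:ext} we prove the required central limit theorem directly. The principle that sign symmetry and pairwise independence give a normal limit goes back to \citet{hong95} and \citet{pruss00}, and to our recollection it also underlies the Hadamard case in \citet{ahfock21}. Here it reduces to one inequality that serves both sketches. Apart from linear algebra and basic properties of normal vectors, the three theorems use only the Cram\'er--Wold device and textbook facts on convergence in distribution.

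Throughout, $\m\in\mathbb R^p$ is non-zero, $\Z\sim N(\mathbf 0,\I_p)$ and $Z\sim N(0,1)$. On the right of $\eqd$, the symbol $\chi^2_\nu$ stands for a variable with that distribution, and distinct variables are independent.

\section{Inference for Complete Sketching}\label{sec:complete}

\begin{theorem}\label{thm:complete}
Let $\Sk$ be the Gaussian sketch.
\begin{enumerate}
\item[(a)] Under repeated sketching with $SSR_F>0$, we have $k\,SSR_s/SSR_F\sim\chi^2_{k-p}$ independently of $\bb_s$, and
\begin{align*}
F_s&=\frac{(\bb_s-\bb_F)\T\W(\bb_s-\bb_F)/p}{SSR_s/(k-p)}\sim F_{p,k-p},\\
T_s(\m)&=\frac{\m\T(\bb_s-\bb_F)}{\{SSR_s\,\m\T\W^{-1}\m/(k-p)\}^{1/2}}\sim t_{k-p}.
\end{align*}
\item[(b)] In the same setting, $\bb_s$ is multivariate $t$ on $k-p+1$ degrees of freedom:
\[
\bb_s\eqd\bb_F+\bigl(SSR_F/\chi^2_{k-p+1}\bigr)^{1/2}(\X\T\X)^{-1/2}\Z .
\]
\item[(c)] Under repeated sampling, jointly and with the same variable $\chi^2_{n-p}$,
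\[
\bb_s\eqd\bb_0+\sigma\Bigl(1+\frac{\chi^2_{n-p}}{\chi^2_{k-p+1}}\Bigr)^{1/2}(\X\T\X)^{-1/2}\Z,
\qquad \frac{k\,SSR_s}{\sigma^2}\eqd\chi^2_{n-p}\,\chi^2_{k-p}.
\]
In particular, $k\,SSR_s/\{(n-p)(k-p)\}$ is unbiased for $\sigma^2$.
\end{enumerate}
\end{theorem}

\subsection{Pivotal quantities under repeated sketching}

The rows of $\X_s$ are independent $N(\mathbf 0,\X\T\X/k)$ vectors, so $\X_s$ has rank $p$ almost surely. Since $\X\T\e=\mathbf 0$, the jointly normal arrays $\Sk\X$ and $\Sk\e$ are uncorrelated and hence independent. With $\tau^2=SSR_F/k$ we therefore have the linear model
\[
\y_s=\X_s\bb_F+\Sk\e,\qquad \Sk\e\mid\X_s\sim N(\mathbf 0,\tau^2\I_k).
\]
The projections of $\Sk\e$ onto the column space of $\X_s$ and onto its orthogonal complement are $\X_s(\bb_s-\bb_F)$ and $\y_s-\X_s\bb_s$. Given $\X_s$ they are independent, so
\begin{equation}\label{eq:cond}
\bb_s\mid\X_s\sim N(\bb_F,\tau^2\W^{-1}),\qquad SSR_s/\tau^2\mid\X_s,\bb_s\sim\chi^2_{k-p}.
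\end{equation}
Part (a) follows from the definitions of the $F$ and $t$ distributions. The statement about $SSR_s$ also holds with no covariates, when $SSR_s=\|\Sk\y\|^2$.

\subsection{A data set with one covariate fewer}

Fix a non-zero $\cv\in\mathbb R^p$. Choose $\bv$ with $\cv\T\bv=1$ and a $p\times(p-1)$ matrix $\B$ whose columns are a basis of $\cv^\perp$. We call
\[
\tilde\X=-\X\B,\qquad \tilde\y=\X\bv
\]
the \emph{reduced data set} for $\cv$, and mark every quantity computed from it with a tilde. For $p=1$ the terms involving $\B$ are zero. The next lemma is essentially the Cauchy--Schwarz inequality and is proved in Appendix~\ref{app:complete}.

\begin{lemma}\label{lem:reduce}
Let $\Sk$ be any matrix for which $\W$ is non-singular, and put $q=\cv\T\W^{-1}\cv$. Then
\[
\tSSR_s=\frac1q,\qquad \bv+\B\tilde\bb_s=\frac{\W^{-1}\cv}{q},\qquad
\B\tilde\W^{-1}\B\T=\W^{-1}-\frac{\W^{-1}\cv\cv\T\W^{-1}}{q}.
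\]
\end{lemma}

The choice $\Sk=\I_n$ gives the same identities for the full fit of the reduced data set. In particular $\tSSR_F>0$.

\subsection{The estimator over repeated sketches}

Apply part (a) to the reduced data set for $\cv=\m$. By Lemma~\ref{lem:reduce},
\[
\frac{k\,\m\T(\X\T\X)^{-1}\m}{\m\T\W^{-1}\m}=\frac{k\,\tSSR_s}{\tSSR_F}\sim\chi^2_{k-p+1}.
\]
This is the classical reading of $1/\m\T\W^{-1}\m$ as a residual sum of squares. By \eqref{eq:cond}, $\m\T(\bb_s-\bb_F)$ is conditionally normal with mean zero and variance
\[
\tau^2\,\m\T\W^{-1}\m\eqd SSR_F\,\m\T(\X\T\X)^{-1}\m/\chi^2_{k-p+1}.
\]
Every linear combination of the two sides of (b) thus has the same distribution, and the Cram\'er--Wold device proves (b).

\subsection{The estimator over repeated samples}

Projecting $\y$ in the same way shows that $\bb_F\sim N\{\bb_0,\sigma^2(\X\T\X)^{-1}\}$ and $SSR_F/\sigma^2\sim\chi^2_{n-p}$ are independent. Given $\y$, represent $\bb_s$ by (b) and, independently, $k\,SSR_s$ by $SSR_F\,\chi^2_{k-p}$. Conditionally on the three $\chi^2$ variables, the two terms in (b) are independent normal vectors. Adding their covariance matrices gives (c). \qed

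\section{Inference for Partial Sketching}\label{sec:partial}

Define
\[
\Om_p=\gamma\,SSM_p\W^{-1}-\bb_p\bb_p\T,\qquad \Om_F=SSM_F(\X\T\X)^{-1}-\bb_F\bb_F\T .
\]
The partial sketch test statistic of \citet{browne23} is
\[
T_0(\m)=\frac{\m\T\bb_p}{\{\m\T\Om_p\m/(k-p+1)\}^{1/2}} .
\]

\begin{theorem}\label{thm:partial}
Let $\Sk$ be the Gaussian sketch.
\begin{enumerate}
\item[(a)] Under repeated sketching with $\X\T\y\ne\mathbf 0$, we have $(k-p-1)SSM_F/SSM_p\sim\chi^2_{k-p+1}$. If $\m$ is not a multiple of $\X\T\y$, then
\[
T_p(\m)=\frac{\m\T\bb_p-(SSM_p/SSM_F)\,\m\T\bb_F}{\{\m\T\Om_p\m/(k-p+1)\}^{1/2}}\sim t_{k-p+1}.
\]
In particular, $T_0(\m)\sim t_{k-p+1}$ whenever $\m\T\bb_F=0$.
\item[(b)] Under repeated sketching,
\[
\bb_p\eqd\frac{k-p-1}{\chi^2_{k-p+1}}\Bigl\{\bb_F+\frac{\Om_F^{1/2}\Z}{(\chi^2_{k-p+2})^{1/2}}\Bigr\}.
\]
\item[(c)] Put $\mathbf h=\X(\X\T\X)^{-1}\m$. Under repeated sampling,
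\[
\m\T\bb_p\eqd\frac{k-p-1}{\chi^2_{k-p+1}}\Bigl[\m\T\bb_0+\sigma\|\mathbf h\|\Bigl\{1+\frac{\chi^2_{p-1}(\lambda)}{\chi^2_{k-p+2}}\Bigr\}^{1/2}Z\Bigr],
\]
with non-centrality $\lambda=\{\|\X\bb_0\|^2-(\m\T\bb_0)^2/\|\mathbf h\|^2\}/\sigma^2$.
\end{enumerate}
\end{theorem}

\subsection{The partial sketch as a complete sketch}

If $\X\T\y=\mathbf 0$, both sides of (b) vanish. Otherwise take the reduced data set for $\cv=\X\T\y$. Then $\bb_p=\gamma\W^{-1}\cv$ and $SSM_p=\gamma q$. Lemma~\ref{lem:reduce}, applied to $\Sk$ and to $\I_n$, becomes
\begin{equation}\label{eq:dict}
\begin{aligned}
\tSSR_s&=\gamma/SSM_p, &\quad \tSSR_F&=1/SSM_F,\\
\bv+\B\tilde\bb_s&=\bb_p/SSM_p, & \bv+\B\tilde\bb_F&=\bb_F/SSM_F,\\
\tSSR_s\,\B\tilde\W^{-1}\B\T&=\Om_p/SSM_p^2, & \tSSR_F\,\B(\tilde\X\T\tilde\X)^{-1}\B\T&=\Om_F/SSM_F^2 .
\end{aligned}
\end{equation}
In words, $\bb_p/SSM_p$ is a complete sketch estimate of $\bb_F/SSM_F$.

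\subsection{Pivotal quantities and the exact distribution under repeated sketching}

Substituting \eqref{eq:dict} gives
\begin{equation}\label{eq:same}
\frac{(k-p-1)SSM_F}{SSM_p}=\frac{k\,\tSSR_s}{\tSSR_F},\qquad T_p(\m)=\tilde T_s(\B\T\m).
\end{equation}
Here $\B\T\m\neq\mathbf 0$ exactly when $\m$ is not a multiple of $\cv$. This is automatic if $\m\T\bb_F=0$, because $\cv\T\bb_F=SSM_F>0$. So part (a) is Theorem~\ref{thm:complete}(a) with $p-1$ covariates.

Next write Theorem~\ref{thm:complete}(b) for the reduced data set and apply the map $\boldsymbol\theta\mapsto SSM_F(\bv+\B\boldsymbol\theta)$ to both sides. By \eqref{eq:dict},
\[
\frac{SSM_F}{SSM_p}\,\bb_p\eqd\bb_F+\frac{\Om_F^{1/2}\Z}{(\chi^2_{k-p+2})^{1/2}},
\]
where for $p=1$ both sides equal $\bb_F$. The left side is a function of $\tilde\bb_s$. It is therefore independent of $\tSSR_s$, and hence of $SSM_p/SSM_F\eqd(k-p-1)/\chi^2_{k-p+1}$. Multiplying the two proves (b).

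\subsection{A linear combination under repeated sampling}

Let $\mathbf P$ project onto the orthogonal complement of $\mathbf h$ within the column space of $\X$. Then
\[
\m\T\bb_F=\mathbf h\T\y,\qquad \m\T\Om_F\m=\|\mathbf h\|^2SSM_F-(\mathbf h\T\y)^2=\|\mathbf h\|^2\|\mathbf P\y\|^2 .
\]
Since $\mathbf P\mathbf h=\mathbf 0$, the variables $\mathbf h\T\y\sim N(\m\T\bb_0,\sigma^2\|\mathbf h\|^2)$ and $\|\mathbf P\y\|^2/\sigma^2\sim\chi^2_{p-1}(\lambda)$ are independent. Multiply (b) by $\m\T$, condition on the three $\chi^2$ variables, and add the variances of the two independent normal terms. This gives (c). \qed

\section{Extension to the Hadamard and Clarkson--Woodruff sketches}\label{sec:ext}

Both sketches have the form $\Sk=\mathbf R\mathbf D$, where $\mathbf D$ is a diagonal matrix of independent uniform signs and $\mathbf R$ is independent of $\mathbf D$. We use the definitions in \citet{ahfock21}. For the sketch of \citet{clarkson17}, the columns of $\mathbf R$ are independent and uniform on the coordinate vectors of $\mathbb R^k$. For the Hadamard sketch \citep{ailon09}, the rows of $k^{1/2}\mathbf R$ are drawn uniformly with replacement from a matrix $\mathbf H$ with entries $\pm1$ and $n$ orthogonal columns. Taking $n$ columns of a larger Hadamard matrix covers the usual padding of the data with zeros.

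Let $p$ and $k$ stay fixed as $n\to\infty$. The data and $\m$ may change with $n$, and a statistic may be given any value where its formula is undefined. Write $\A=[\X,\y]$. For a matrix $\Um$, let $\ell(\Um)$ be its largest leverage, that is, the largest diagonal entry of the projection onto its column space.

\begin{assumption}[For repeated sketching]\label{as:lev}
The matrix $\A$ has rank $p+1$, and $\ell(\A)\to0$.
\end{assumption}

\begin{theorem}\label{thm:ext}
Let $\Sk$ be the Hadamard or Clarkson--Woodruff sketch.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:lev}, each pivotal quantity in Theorems~\ref{thm:complete}(a) and~\ref{thm:partial}(a) converges to the distribution stated there, under the same conditions on $\m$ and $\X\T\y$.
\item[(b)] If also $\A\T\A/n\to\Q$ with $\Q$ positive definite, then $\A\T\Sk\T\Sk\A/n$ converges in distribution to $W_{p+1}(k,\Q/k)$. The estimators $\bb_s$ and $\bb_p$ converge to the distributions in Theorems~\ref{thm:complete}(b) and~\ref{thm:partial}(b), computed with $\Q$ in place of $\A\T\A$.
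\item[(c)] Under repeated sampling with $\ell(\X)\to0$, parts (a) and (b) remain true, with $\A\T\A/n\to\Q$ understood in probability. The limits of $F_s$ and $T_s(\m)$ are unchanged when $\bb_0$ replaces $\bb_F$. If $\m\T\bb_0=0$ and $\|\X\bb_0\|/\sigma\to\infty$, then $T_0(\m)$ converges in distribution to $t_{k-p+1}$.
\end{enumerate}
For the Gaussian sketch the same conclusions hold with no condition on the leverages.
\end{theorem}

The one new ingredient is the following form of the sketching central limit theorem, proved in Appendix~\ref{app:clt}.

\begin{lemma}\label{lem:clt}
Let $d$ be fixed, and let $\Um$ be an $n\times d$ matrix with orthonormal columns, independent of $\Sk$, such that $\ell(\Um)\to0$ in probability. Then $\Cm=\Um\T\Sk\T\Sk\Um$ converges in distribution to $\Gm\T\Gm$, where $\Gm$ is a $k\times d$ Gaussian sketch.
\end{lemma}

When $\Sk$ is Gaussian, $\Sk\Um\eqd\Gm$ whatever the leverages are. This accounts for the last sentence of the theorem.

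\subsection{Limits under repeated sketching}

Choose a square matrix $\K$ with $\K\T\K=\X\T\X$. Multiplying it on the left by an orthogonal matrix, we may assume that $(\K\T)^{-1}\m$ lies on the positive first coordinate axis. Take $\Um=[\X\K^{-1},\e/\|\e\|]$, so that $\ell(\Um)=\ell(\A)$, and partition $\Cm$ accordingly. Then $\W=\K\T\Cm_{11}\K$ and
\[
\mathbf w:=\frac{\K(\bb_s-\bb_F)}{\|\e\|}=\Cm_{11}^{-1}\Cm_{12},\qquad
\rho:=\frac{SSR_s}{SSR_F}=\Cm_{22}-\Cm_{21}\Cm_{11}^{-1}\Cm_{12}.
\]
The three complete sketch pivots are
\begin{equation}\label{eq:piv}
k\rho,\qquad F_s=\frac{\mathbf w\T\Cm_{11}\mathbf w/p}{\rho/(k-p)},\qquad
T_s(\m)=\frac{w_1}{\{\rho\,[\Cm_{11}^{-1}]_{11}/(k-p)\}^{1/2}} .
\end{equation}
These functions of $\Cm$ do not depend on $n$, and they are continuous at positive definite matrices. Since $k\geq p+1$, the limit $\Gm\T\Gm$ is almost surely positive definite, and so is $\Cm$ with probability tending to one. By continuous mapping, the pivots converge to their distributions under a Gaussian sketch.

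The identities \eqref{eq:same} hold for every $\Sk$ with $\W$ non-singular. The reduced data set spans the column space of $\X$, and $\ell(\X)\le\ell(\A)$. The partial sketch pivots are therefore covered by what we have just shown, which proves (a).

For (b), take $\Um=\A(\A\T\A)^{-1/2}$. Then, in distribution,
\[
\A\T\Sk\T\Sk\A/n=(\A\T\A/n)^{1/2}\,\Cm\,(\A\T\A/n)^{1/2}\longrightarrow(\Gm\Q^{1/2})\T(\Gm\Q^{1/2}).
\]
The limit is $W_{p+1}(k,\Q/k)$ by definition. Both estimators are functions of $\A\T\Sk\T\Sk\A/n$ and $\A\T\A/n$ that are continuous at the limit. They therefore converge to the estimators from the Gaussian sketch $\Gm$ of the data set $\Q^{1/2}$. Theorems~\ref{thm:complete} and~\ref{thm:partial} apply to that data set, since neither requires $k\le n$.

\subsection{Limits under repeated sampling}

Each $e_i$ is centred normal with variance at most $\sigma^2$, so $E\max_ie_i^4\le3n\sigma^4$. Also $\|\e\|^2/(n\sigma^2)\to1$ in probability. Hence
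\[
\ell(\A)\le\ell(\X)+\max_ie_i^2/\|\e\|^2\longrightarrow0
\]
in probability, and the proofs of (a) and (b) still apply. Replacing $\bb_F$ by $\bb_0$ in \eqref{eq:piv} adds $\K(\bb_F-\bb_0)/\|\e\|$ to $\mathbf w$. The squared length of this vector is distributed as $\chi^2_p/\chi^2_{n-p}$, so the limits do not change.

Finally, let $\m\T\bb_0=0$. Then $\K\bb_0$ is orthogonal to $(\K\T)^{-1}\m$, so we may also place $\K\bb_0$ on the positive second axis. With $\mathbf v=\K\bb_F/\|\X\bb_0\|$, substituting $\X\T\y=\K\T\K\bb_F$ gives
\[
T_0(\m)=\frac{(k-p+1)^{1/2}\,[\Cm_{11}^{-1}\mathbf v]_1}{\bigl\{[\Cm_{11}^{-1}]_{11}\,\mathbf v\T\Cm_{11}^{-1}\mathbf v-[\Cm_{11}^{-1}\mathbf v]_1^2\bigr\}^{1/2}} .
\]
This is continuous wherever $\Cm_{11}$ is positive definite and $\mathbf v$ is off the first axis. Since $\K(\bb_F-\bb_0)\sim N(\mathbf 0,\sigma^2\I_p)$ and $\|\X\bb_0\|/\sigma\to\infty$, the vector $\mathbf v$ tends in probability to the second coordinate vector. The limit of $T_0(\m)$ is thus its distribution under a Gaussian sketch of the noiseless data $(\X,\X\bb_0)$. By Theorem~\ref{thm:partial}(a) this is $t_{k-p+1}$. \qed

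\section{Conclusion}

The partial sketch pivots are equal, sketch by sketch, to complete sketch pivots of a smaller regression. One normal linear model therefore supplies the exact theory for both estimators, and one limit theorem carries it to the Hadamard and Clarkson--Woodruff sketches. Lemma~\ref{lem:reduce} takes the place of the Wishart, inverse Wishart and matrix-$t$ results, and the bound in Appendix~\ref{app:clt} takes the place of the quoted central limit theorem.

\appendix

\section{Complete Sketching Proofs}\label{app:complete}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
As $\boldsymbol\theta$ ranges over $\mathbb R^{p-1}$, the vector $\mathbf x=\bv+\B\boldsymbol\theta$ ranges over the hyperplane $\cv\T\mathbf x=1$, and $\|\Sk(\tilde\y-\tilde\X\boldsymbol\theta)\|^2=\mathbf x\T\W\mathbf x$. By the Cauchy--Schwarz inequality,
\[
1=(\cv\T\mathbf x)^2\le q\;\mathbf x\T\W\mathbf x,
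\]
with equality exactly at $\mathbf x=\W^{-1}\cv/q$. This gives the first two identities. In the third, which is a case of a lemma of \citet{khatri66}, both sides send $\W\B$ to $\B$ and $\cv$ to $\mathbf 0$. The columns of $[\W\B,\cv]$ span $\mathbb R^p$ because $\W^{-1}\cv\notin\cv^\perp$, so the two sides agree.
\end{proof}

\section{Hadamard and Clarkson--Woodruff Sketching Proofs}\label{app:clt}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
We may assume that the columns $\mathbf r_i$ of $\mathbf R$ are pairwise independent unit vectors with $E\,\mathbf r_i\mathbf r_i\T=\I_k/k$. For the Clarkson--Woodruff sketch this is immediate. For the Hadamard sketch, multiply the rows of $\mathbf R$ by independent uniform signs, which leaves $\Sk\T\Sk$ unchanged. Two entries in a row of $k^{1/2}\mathbf R$ are then signs with mean zero. They are uncorrelated because the columns of $\mathbf H$ are orthogonal, and uncorrelated signs are independent. As the rows are independent, any two columns consist of $2k$ independent uniform signs.

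Condition on $\Um$ and call its rows $\mathbf u_i\T$, so that $\|\mathbf u_i\|^2\le\ell(\Um)$. Fix a $k\times d$ matrix $\Th$, and put $v=\operatorname{tr}(\Th\T\Th)/k$ and $a_i=\mathbf r_i\T\Th\mathbf u_i$. Then $\operatorname{tr}(\Th\T\Sk\Um)=\sum_iD_{ii}a_i$, and averaging over $\mathbf D$ shows that the characteristic function of $\Sk\Um$ at $\Th$ is $E\prod_i\cos a_i$. That of $\Gm$ is $\exp(-v/2)$.

We have $a_i^2\le kv\,\ell(\Um)$ and $E\sum_ia_i^2=\sum_i\|\Th\mathbf u_i\|^2/k=v$. By pairwise independence,
\[
\operatorname{var}\sum_ia_i^2\le\sum_iEa_i^4\le kv^2\ell(\Um)=:\delta .
\]
Both $\cos a$ and $\exp(-a^2/2)$ have modulus at most one and lie between $1-a^2/2$ and $1-a^2/2+a^4/8$. Exchanging the factors one at a time gives
\[
\Bigl|E\prod_i\cos a_i-\exp(-v/2)\Bigr|
\le\frac18\sum_iEa_i^4+\frac12\,E\Bigl|\sum_ia_i^2-v\Bigr|
\le\frac\delta8+\frac{\delta^{1/2}}2 .
\]
Since $\ell(\Um)\le1$, the mean of this bound over $\Um$ tends to zero. By L\'evy's continuity theorem, $\Sk\Um\to\Gm$ in distribution, and so $\Cm\to\Gm\T\Gm$.
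\end{proof}

\section{Supplementary Comparison with the Original Statements}\label{app:compare}

Nothing in this appendix is used in the proofs. Numbers marked BA refer to the June 2023 arXiv version of \citet{browne23}.

\paragraph{Complete sketching.}
Theorem~\ref{thm:complete} contains BA(1), (3)--(5), (8) and (10), and the $F$ pivot for $\bb_F$. The conditional covariance in BA(7) should involve $\W^{-1}$, as in \eqref{eq:cond}. The exact form of the pivot BA(13) follows from the joint statement in Theorem~\ref{thm:complete}(c):
\[
\frac{\|\X(\bb_s-\bb_0)\|^2}{k\,SSR_s}\eqd\Bigl(\frac1{\chi^2_{n-p}}+\frac1{\chi^2_{k-p+1}}\Bigr)\frac{\chi^2_p}{\chi^2_{k-p}} .
\]

The two densities under repeated sampling also follow from that part. It says that $\bb_s$ is normal with covariance $\sigma^2(\X\T\X)^{-1}/\xi$, given a beta variable $\xi$ with parameters $(k-p+1)/2$ and $(n-p)/2$. Put $\Delta=\|\X(\mathbf x-\bb_0)\|^2/(2\sigma^2)$. The density of $\bb_s$ at $\mathbf x$ is then $|\X\T\X|^{1/2}(2\pi\sigma^2)^{-p/2}$ times
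\[
E\{\xi^{p/2}\exp(-\xi\Delta)\}
=\frac{\mathrm B\bigl(\frac{k+1}2,\frac{n-p}2\bigr)}{\mathrm B\bigl(\frac{k-p+1}2,\frac{n-p}2\bigr)}\,
M\Bigl(\frac{k+1}2,\frac{n+k-p+1}2,-\Delta\Bigr),
\]
because Kummer's function $M(a,a+b,\cdot)$ is the moment generating function of the beta$(a,b)$ distribution. Likewise, the integral $\int_0^\infty t^{\nu-1}\exp\{-(t+u/t)/2\}\,dt=2u^{\nu/2}K_\nu(u^{1/2})$ shows that the product $k\,SSR_s/\sigma^2$ has density
\[
\frac{u^{(n+k-2p)/4-1}K_{(n-k)/2}(u^{1/2})}{2^{(n+k-2p)/2-1}\,\Gamma\bigl(\frac{k-p}2\bigr)\Gamma\bigl(\frac{n-p}2\bigr)},\qquad u>0 .
\]
For the two integral representations see \citet[13.4.1 and 10.32.10]{nist}. These formulas correct the constant and first parameter in BA Section 2.2, and the constant and scaling in BA(9).

\paragraph{Partial sketching.}
Theorem~\ref{thm:partial} contains BA(14), (16), (17) and the representation in BA Section 3.4. The representations need no restriction on the direction of $\m$. The leading constant in BA Section 3.4 should be $k-p-1$, and the $t$ variable in BA(16) has $k-p+2$ degrees of freedom. As a check, for $\nu=k-p>3$, Theorem~\ref{thm:partial}(b) gives $E\bb_p=\bb_F$ and
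\[
\operatorname{var}(\bb_p)=\frac{2}{\nu-3}\,\bb_F\bb_F\T+\frac{\nu-1}{\nu(\nu-3)}\,\Om_F,
\]
which is the variance found by \citet{ahfock21}.

The statistics in and just before BA(18) add $\sigma^2$, or an estimate of it, to $\m\T\Om_p\m$ in the denominator of $T_0(\m)$. They cannot be $t_{k-p+1}$ for every admissible $\m$: shrinking $\m$ preserves the null hypothesis and sends them to zero. Theorem~\ref{thm:ext}(c) shows that the statistic without the added term has the intended limit. Under its conditions, the two-sided test with the added term is asymptotically conservative.

\paragraph{The extension.}
Theorem~\ref{thm:ext} contains BA(20) and gives the approximations BA(6) and (12) as limit theorems. BA Section 4 displays only the condition $\A\T\A/n\to\Q$, but the central limit theorem quoted there also requires vanishing leverages. If $\A$ consists of the first $n$ rows $\mathbf a_i\T$ of one sequence, this is automatic. Taking traces gives $\|\mathbf a_n\|^2/n\to0$, so $\max_{i\le n}\|\mathbf a_i\|^2/n\to0$ and $\ell(\A)\to0$. For general arrays the condition cannot be dropped. If $\A$ is $n^{1/2}\I_{p+1}$ followed by zero rows, its Clarkson--Woodruff sketch is rank deficient with probability at least $1/k$.

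\paragraph{Results not treated.}
We have not reproved the side results that require $\Sk\Sk\T$ to be known, the expectation BA(15), or the approximate densities BA(11) and (19).

\end{document}
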